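\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\QQ{{\mathbb{Q}}}
\def\ZZ{{\mathbb{Z}}}
\numberwithin{equation}{section}
\newcommand{\trace}{\mathop{\rm tr}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{Bit-length of certificates on Euclidean buildings \\ and Horn's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the length of certificates in Hirai's reduction of
moment polytope membership to convex optimization on a Euclidean building.
The reduction fixes generic flags, and then seeks a point of the building
where a recession function is negative.
We show that, for Horn's problem on three $n \times n$ Hermitian matrices,
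the choice of generic flags makes an exponential difference.
We give explicit infeasible spectra with $O(n)$-bit entries and the following property.
If the flags come from matrices with independent uniform entries in $\{1,\ldots,N\}$,
where $n \geq 7$ and $N \geq 2^{24n}$, then with probability at least $1-2^{-n}$
every certificate contains a subspace whose rational bases all need
$\Omega(1.32^n \log N)$ bits.
This is optimal up to the base of the exponential.
On the other hand, three fixed flags osculating the rational normal curve are also generic,
and for them all infeasible spectra have a certificate with $O(n^2 \log n)$ bits per entry.
\end{abstract}

Keywords: Euclidean building, recession function, moment polytope, shifting trick,
Horn's problem, bit complexity, height, Schubert calculus, Wronskian

\section{Introduction}
{\em Moment polytopes} are convex polytopes attached to orbits of reductive groups.
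Their membership problem is a common generalization of the scalability problems
for matrices, operators, and tensors; see \cite{BFGOWW18,BFGOWW19,Franks}.
Hirai~\cite{Hirai} reduced it to convex optimization on a {\em Euclidean building}.
Let $v$ be a vector in a representation $\pi$ of a reductive group $G$.
The recession function $f_v^{\infty}$ of its Kempf-Ness function is convex on
the building $CM^{\infty}$, the cone over the boundary of the symmetric space $M$ of $G$.
Fix a generic $g \in G$. Then a point $\lambda$ of the positive Weyl chamber
lies outside the moment polytope of $v$ exactly when
\begin{equation}\label{eqn:certificate}
f^{\infty}_{\pi(g)v}(u) - \langle \lambda, u \rangle < 0
\quad \mbox{for some } u \in CM^{\infty}.
\end{equation}
We call such a point $u$ a {\em certificate}.
It is a weighted flag of vector subspaces.
The paper \cite{Hirai} ends by asking for algorithms on the building,
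and names the control of the bit-length of these flags as one of the difficulties.

Let us recall the cases in which this difficulty is harmless.
For doubly stochastic matrix scaling, a certificate is a zero submatrix,
that is, a pair of index sets.
For doubly stochastic operator scaling it is a shrunk subspace,
and one of polynomial bit-length can be found in polynomial time~\cite{FSG,IQS}.
Franks, Soma, and Goemans~\cite{FSG} point out that such a bound
is not known for subspaces violating Brascamp-Lieb conditions.
The algorithms that move on a building~\cite{HamadaHirai,Hirai26} are analyzed by
counting field operations, with no bound on the length of the iterates over $\QQ$.
The exponential bounds of Franks and Reichenbach~\cite{FR}
concern margins and diameters, rather than the subspaces in a certificate.

One may hope that long certificates come only from specially designed inputs,
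and that the randomization in (\ref{eqn:certificate}) avoids them.
Our aim is to show that randomization can itself be their cause.
We do this for {\em Horn's problem}, which asks whether there are
$n \times n$ Hermitian matrices with given spectra and $H_1+H_2+H_3=0$.
This is the problem to which Kapovich, Leeb, and Millson~\cite{KLM} applied recession functions,
and it is decidable in polynomial time by the linear program of Knutson and Tao~\cite{KT}.
Here $g$ amounts to three complete flags in $\CC^n$.

We now describe the results in the order in which they appear.
In Section~\ref{sec:certificates}, we check that every certificate for Horn's problem contains
a subspace $X$ violating a Horn-type inequality.
We measure its length by the logarithm of its {\em height} $H(X)$.
If the flags are given by integer matrices with entries of absolute value at most $N$,
an argument of Evertse and Ferretti~\cite{EF} provides, for infeasible rational spectra,
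a violating subspace with $\log H(X) \leq n2^n \log (nN)$.
We also prove that a rational function of high degree takes values of large height
at most integers of a sufficiently long interval, whatever its coefficients are.

In Section~\ref{sec:flags}, we compare two ways of choosing the flags.
The first is the usual one~\cite{BFGOWW18,BFGOWW19}:
the entries of $g$ are drawn uniformly from $\{1,\ldots,N\}$.
We construct infeasible integer spectra with $O(n)$-bit entries.
For $n \geq 7$ and $N \geq 2^{24n}$, we show that with probability at least $1-2^{-n}$
they have exactly one violating subspace $X$, and
\begin{equation}\label{eqn:main}
\log H(X) \geq \frac{1}{8}\, \psi^n \log N,
\end{equation}
where $\psi = 1.3247\ldots$ is the real root of $\psi^3=\psi+1$ (Theorem~\ref{thm:random}).
The subspace $X$ is the unique solution of a Schubert problem on three flags.
Bercovici, Collins, Dykema, Li, and Timotin~\cite{BCDLT} proved that such solutions are
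obtained from the flags by sums and intersections.
The point of our construction is that the solution has exponential degree
as a rational function of the flags.
We know of no earlier superpolynomial lower bound on this degree or on the height.

The second way is deterministic: we take three flags osculating the rational normal curve.
They are generic by the work of Eisenbud and Harris~\cite{EH}.
We prove that for these flags all infeasible real spectra have
a violating subspace with $\log H(X) \leq 8n^2 \log n$ (Theorem~\ref{thm:osculating}).

Consequently, no algorithm that draws $g$ as above and writes a solution of
(\ref{eqn:certificate}) by rational basis vectors runs in polynomial time,
however it searches the building.
For Horn's problem, this obstruction disappears under a suitable derandomization.

\section{Certificates and their heights}\label{sec:certificates}

\subsection{Horn's problem on the building}
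We use the notation of \cite[Section 2.4]{Hirai}.
Let $[n] := \{1,\ldots,n\}$, and let $P_n$ be the space of positive definite
Hermitian $n \times n$ matrices.
A vector $\lambda \in \RR^n$ is {\em arranged} if it is nonincreasing; we put $\lambda_{n+1}:=0$.
For $g \in GL(n,\CC)$, the flag $[g]$ consists of the spans of the first $i$ columns.
A point of the building $CP_n^{\infty}$ is written as $\lambda \cdot {\cal U}$
for an arranged vector $\lambda$ and a complete flag ${\cal U} = \{U_i\}$.
We say that it {\em contains} $U_i$ if $i<n$ and $\lambda_i > \lambda_{i+1}$.
It is identified with the formal sum $\sum_i (\lambda_i - \lambda_{i+1})U_i$,
and the inner product is the bilinear extension of $\langle U,V \rangle = \dim U \cap V$.

Throughout, {\em spectra} are arranged vectors $\lambda^1,\lambda^2,\lambda^3 \in \RR^n$
whose $3n$ entries sum to zero.
They are {\em feasible} if they are the eigenvalues of three Hermitian matrices with zero sum.
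Let $G := GL(n,\CC)^3$. For $g = (g_1,g_2,g_3) \in G$,
let $U^s_i$ be the $i$-dimensional member of $[g_s]$, and let $p_s := \lambda^s \cdot [g_s]$.
For a subspace $X \subseteq \CC^n$, define
\begin{equation}\label{eqn:theta}
\theta(X) := \sum_{s=1}^3 \langle p_s, X\rangle
= \sum_{s=1}^3 \sum_{i=1}^n (\lambda^s_i - \lambda^s_{i+1}) \dim U^s_i \cap X.
\end{equation}
The function $-\theta$ is submodular, and its Lov\'asz extension
$u \mapsto -\sum_s \langle p_s,u\rangle$ is the recession function of the sum of
the Busemann functions of $p_1,p_2,p_3$~\cite{Hirai,KLM}.
We call $X$ {\em violating} if $\theta(X)>0$.

\begin{Thm}[{\cite{Klyachko}; see \cite{Fulton,KLM}}]\label{thm:Klyachko}
The following conditions on spectra are equivalent:
\begin{itemize}
\item[(a)] They are feasible.
\item[(b)] For some $g \in G$, no subspace is violating.
\item[(c)] For all $g$ in a nonempty Zariski open subset of $G$, no subspace is violating.
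\end{itemize}
\end{Thm}

To relate this to (\ref{eqn:certificate}), let $G$ act on pairs of matrices by
$\pi(g)(A_1,A_2) := (g_1A_1g_3^{-1}, g_2A_2g_3^{-1})$, and let $v := (I,I)$.
Then $f_v(x) = \log \trace\, (x_1+x_2)x_3^{-1}$ on $P_n^3$.
Call spectra {\em normalized} if the entries of $\lambda^1,\lambda^2$
are nonnegative with total sum $1$.
The moment polytope of $v$ consists of the normalized feasible spectra; see \cite{BFGOWW19}.
Any spectra can be normalized by adding three constants of sum zero and rescaling,
which does not change the violating subspaces.
The isometry $u \mapsto gu$ carries the objective of (\ref{eqn:certificate})
for $\pi(g^{\dagger})v$ to the left side of (\ref{eqn:compare}) below.

\begin{Lem}\label{lem:contains}
For normalized spectra and $u = (u_1,u_2,u_3) \in (CP_n^{\infty})^3$, it holds
\begin{equation}\label{eqn:compare}
f_v^{\infty}(u) - \sum_s \langle p_s,u_s\rangle \geq - \sum_s \langle p_s,u_3 \rangle,
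\end{equation}
with equality if $u_1=u_2=u_3$.
If the left side is negative, then $u_3$ contains a violating subspace.
\end{Lem}
\begin{proof}
Let $c := f_v^{\infty}(u)$ and $s \in \{1,2\}$.
For $q = \mu \cdot {\cal V}$, let $q^{\geq a} := V_j$,
where $j$ is the number of entries of $\mu$ that are at least $a$.
Take an apartment containing $u_s$ and $u_3$, with coordinates $\alpha$ and $\beta$.
Along the corresponding rays, $\trace x_s x_3^{-1} = \sum_i e^{t(\alpha_i-\beta_i)}$.
Hence $\alpha_i \leq \beta_i + c$, and $u_s^{\geq a} \subseteq u_3^{\geq a-c}$ for all $a$.
For large $R$ we have
\[
\langle p_s,q\rangle = \int_{-R}^{\infty} \langle p_s, q^{\geq a}\rangle\, da - R \sum_i \lambda^s_i .
\]
Since $\lambda^s \geq 0$, the function $X \mapsto \langle p_s,X\rangle$ is monotone.
Thus $\langle p_s,u_s\rangle \leq \langle p_s,u_3\rangle + c \sum_i \lambda_i^s$.
Adding these for $s=1,2$ gives (\ref{eqn:compare}). If $u_1=u_2=u_3$, then $c=0$.
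Finally, since $\theta(\CC^n)=0$, the right side of (\ref{eqn:compare}) is a positive combination of
the values of $-\theta$ on the subspaces contained in $u_3$.
\end{proof}

So certificates for $\pi(g^\dagger)v$ and violating subspaces for $g$ yield each other,
up to multiplication by the matrices $g_s$.

\subsection{Heights}
A subspace $X$ is {\em rational} if it has a basis in $\QQ^n$.
Its {\em height} $H(X)$ is the Euclidean norm of its Pl\"ucker vector,
scaled to have coprime integer coordinates.
By Hadamard's inequality, every rational basis of $X$ takes $\Omega(\log H(X))$ bits.
Conversely, the entries of the reduced echelon basis are ratios of integers
of absolute value at most $H(X)$.

The following upper bound is essentially due to Evertse and Ferretti.
We recall the argument in our notation.

\begin{Prop}[{see \cite[Section 17]{EF}}]\label{prop:upper}
Suppose that the spectra are rational and infeasible, and that $g \in G$ has integer entries
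of absolute value at most $N$.
Then some rational violating subspace $X$ satisfies $\log H(X) \leq n 2^n \log (nN)$.
\end{Prop}
\begin{proof}
Let $X$ be the largest subspace maximizing $\theta(X)/\dim X$, that is,
the first step of the Harder-Narasimhan filtration, and let $d := \dim X$.
It is violating, and is rational by uniqueness.
Give $\wedge^d \CC^n$ three filtrations, where the wedge of the columns $J$ of $g_s$
has weight $\lambda^s(J) := \sum_{j \in J}\lambda^s_j$.
In characteristic zero, Harder-Narasimhan filtrations of multi-filtered spaces
are compatible with tensor and exterior powers~\cite{FW,Totaro}.
Hence $\wedge^d X$ is the only line of total weight at least $\theta(X)$.
It is therefore the solution space of the following linear system:
for each $s$ and each $J$ with $\lambda^s(J) < \langle p_s,X\rangle$,
the wedge of the unknown with the columns $[n] \setminus J$ of $g_s$ is zero.
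Each equation has an integer coefficient vector of norm at most $(nN)^n$.
Apply Hadamard's inequality to $\binom{n}{d}-1$ independent equations.
\end{proof}

The next lemma converts degree into height.
It is a determinant argument in the spirit of Bombieri and Pila~\cite{BP}.

\begin{Lem}\label{lem:values}
Let $D \geq 1$, and let $P,Q \in \ZZ[t]$ have degree at most $D$.
Suppose that the Sylvester determinant $R$, formed by the coefficients of
$t^iP, t^iQ$ $(0 \leq i<D)$, is nonzero. For $t \in \ZZ$, let
\[
\gamma(t) := \gcd (P(t),Q(t)), \quad H(t) := \max (|P(t)|,|Q(t)|)/\gamma(t).
\]
Then at most $8DN^{7/8}$ integers $t \in [N]$ satisfy $H(t) < N^{D/4}$.
\end{Lem}
\begin{proof}
For $T \subseteq [N]$ with $|T|=2D$, let $V(T)$ be the product of the
$D(2D-1)$ distances between its elements.
The matrix with rows $(t^iP(t), t^iQ(t))_{0 \leq i<D}$, $t \in T$, has determinant $\pm R V(T) \neq 0$,
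and row $t$ is divisible by $\gamma(t)$. Therefore
\begin{equation}\label{eqn:sandwich}
\prod_{t \in T} \gamma(t) \leq |R| V(T) \leq (2D)^{2D} N^{D(D-1)} \prod_{t \in T}\gamma(t)H(t).
\end{equation}

Let $m := N^{1/8}$ and $S := \{t \in [N] \mid H(t) < m^{2D}\}$.
Suppose that $|S| > 8Dm^7$; then $m > 8D$.
Cut $[N]$ into at most $2m^7$ intervals of length $\ell := \lceil m \rceil \leq 9m/8$,
the last one possibly shorter.
The intervals with fewer than $2D$ points of $S$ hold fewer than $4Dm^7$ such points in total.
Thus at least $4Dm^7/\ell \geq 3Dm^6$ intervals have $2D$ or more points of $S$.
By taking every $\lfloor 3m^6/2 \rfloor$-th of them, we obtain $2D$ such intervals
at mutual distance at least $m^6\ell$.
Hence there is a $2D \times 2D$ array of distinct points of $S$
in which the distances within a row are at most $\ell$,
and those within a column are at least $m^6 \ell$.

Multiply the left inequalities of (\ref{eqn:sandwich}) for all rows
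and the right inequalities for all columns.
The factors $|R|$, $\ell$, and $\gamma(t)$ cancel. Taking the $2D$-th root, we have
\[
m^{6D(2D-1)} \leq (2D)^{2D} m^{8D(D-1)} \max_{t \in S} H(t)^{2D}.
\]
This gives $\max_{t \in S} H(t) \geq m^{2D+1}/(2D) > m^{2D}$, a contradiction.
\end{proof}

\section{Random flags and osculating flags}\label{sec:flags}

\subsection{Spiral spectra}\label{subsec:spiral}
Let $n \geq 2$ and $d := \lfloor n/2 \rfloor$.
We enumerate $[n]$ from the middle outward. For $m \in [n]$, let
\[
k_m := d+1-m/2 \ \ (m \mbox{ even}), \qquad k_m := d+(m+1)/2 \ \ (m \mbox{ odd}).
\]
Thus $k_1 = d+1$ and $k_2=d$. The set $K_m := \{k_1,\ldots,k_m\}$ is an interval,
and $k_m$ is its left end for even $m$ and its right end for odd $m$.
Let $s(m) \in \{1,2,3\}$ be congruent to $m$ modulo $3$.
Define $\omega^s:[n] \to \ZZ$ by
\begin{equation}\label{eqn:omega}
\omega^s(k_m) := \left\{
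\begin{array}{rl}
2(-3)^m & \mbox{if } s = s(m),\\
-(-3)^m & \mbox{otherwise},
\end{array}\right.
\end{equation}
with two exceptions: $\omega^1(k_1) := -7$ in place of $-6$, and $\omega^2(k_2) := 19$ in place of $18$.
Then $\sum_s \omega^s(k)$ equals $1$ for $k=d$, $-1$ for $k=d+1$, and $0$ otherwise.
The {\em spiral spectra} $\lambda^1,\lambda^2,\lambda^3$ are the decreasing rearrangements of
$\omega^1,\omega^2,\omega^3$.

Write $k \prec_s l$ if $\omega^s(k) > \omega^s(l)$.
Since $|\omega^s(k_m)|$ strictly increases with $m$, this is a linear order,
and the signs in (\ref{eqn:omega}) give:
\begin{itemize}
\item[(S1)] For even $m$, the index $k_m$ is the first element of $K_m$ in $\prec_{s(m)}$
and the last in the other two orders.
For odd $m$, it is the last in $\prec_{s(m)}$ and the first in the other two.
\end{itemize}
Applying (S1) to the smallest $K_m$ that contains two given indices, we obtain:
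\begin{itemize}
\item[(S2)] If $k<l$, then $k \prec_s l$ holds for exactly one $s$.
\end{itemize}
Triples of orders with (S2) are those arising in the product of Belkale and Kumar~\cite{BK}
on the complete flag variety; they are classified in \cite{DDMRWW}.

Let $I^s_i$ be the set of the first $i$ indices in $\prec_s$.
Let $w_s$ be the permutation matrix whose columns are the unit vectors $e_k$
listed in the order $\prec_s$, and let $w := (w_1,w_2,w_3)$.
Given a complete flag $\{E_j\}$, the {\em jump set} of a subspace $Y$ is
$J(Y) := \{k \mid Y \cap E_k \neq Y \cap E_{k-1}\}$.
It has $\dim Y$ elements and is monotone in $Y$.
We say that $\{E_j\}$ is {\em adapted} to $g \in G$ if $J(U^s_i) = I^s_i$ for all $s,i$, that is,
\begin{equation}\label{eqn:adapted}
\dim U^s_i \cap E_j = |I^s_i \cap [j]| \quad (s \in [3],\ i,j \in [n]).
\end{equation}
For $k \in [n-1]$, by (S2) there are two orders $\prec_s, \prec_{s'}$ in which $k+1$ precedes $k$.
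Let $i,i'$ be the positions of $k+1$ in them.
We call $g$ {\em good} if it has an adapted flag satisfying
\begin{equation}\label{eqn:good}
\dim \left( (U^s_i \cap E_{k+1}) + (U^{s'}_{i'} \cap E_{k+1}) + E_{k-1} \right) = k+1
\quad (k \in [n-1]).
\end{equation}

\begin{Lem}\label{lem:unique}
If $g$ is good, then $E_d$ is the only violating subspace for the spiral spectra.
\end{Lem}
\begin{proof}
Let $Y$ be a subspace and $S := J(Y)$. Then $J(U^s_i \cap Y) \subseteq I^s_i \cap S$,
with equality for $i=n$. Since $\lambda^s_i > \lambda^s_{i+1}$ for $i<n$, we have
\begin{equation}\label{eqn:bound}
\theta(Y) \leq \sum_{s,i} (\lambda^s_i-\lambda^s_{i+1})|I^s_i \cap S|
= \sum_{k \in S}\sum_s \omega^s(k) \leq 1.
\end{equation}
By (\ref{eqn:adapted}), both inequalities are equalities for $Y=E_d$.

Suppose that $Y$ is violating. As $\theta(Y)$ is an integer, equality holds in (\ref{eqn:bound}).
Hence $d \in S$, $d+1 \notin S$, and $J(U^s_i \cap Y) = I^s_i \cap S$ for all $s,i$.
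Assume that $k \notin S$ and $k+1 \in S$ for some $k$, and take $s,i$ as in (\ref{eqn:good}).
Both $S$ and $I^s_i$ contain $k+1$ and not $k$.
So $Y' := (Y \cap E_{k+1}) + E_{k-1}$ and $(U^s_i \cap E_{k+1}) + E_{k-1}$ have dimension $k$.
Since $k+1 \in J(U^s_i \cap Y)$, they share a vector outside $E_{k-1}$, and hence coincide.
The same holds for $s',i'$.
Then the subspace in (\ref{eqn:good}) is $Y'$, a contradiction.
Thus $S$ is an initial segment of $[n]$. Necessarily $S=[d]$, and $Y=E_d$.
\end{proof}

\begin{Lem}\label{lem:local}
Every $g$ near $w$ has an adapted flag that depends holomorphically on $g$
and is the standard flag at $g=w$.
The set of good points has nonempty interior in the Euclidean topology.
\end{Lem}
\begin{proof}
Let $B$ be the group of invertible upper triangular matrices, with Lie algebra $\mathfrak{b}$.
Consider the map sending $h \in GL(n,\CC)$ and $b_s,b'_s \in B$ $(s=1,2,3)$
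to $g = (h b_s w_s b'_s)_s$. The flag $[h]$ is adapted to $g$.
The differential at the identity is
\[
(Z,(Y_s,Y'_s)_s) \mapsto ((Z + Y_s + w_sY'_sw_s^{-1})w_s)_s .
\]
The space $\mathfrak{b} + w_s \mathfrak{b} w_s^{-1}$ consists of the matrices
whose $(l,k)$-entry vanishes whenever $k<l$ and $k \prec_s l$.
By (S2), each entry is constrained for at most one $s$,
so it can be prescribed by $Z$. Thus the differential is surjective.
A local holomorphic section gives the first claim.

Condition (\ref{eqn:good}) for $E = [h]$ says that $b_se_{k+1}$ and $b_{s'}e_{k+1}$ are independent modulo
$e_1,\ldots,e_{k-1}$. This holds on an open dense set of parameters.
The map is open near the identity, and the second claim follows.
\end{proof}

\subsection{Degree of the violating subspace}
A {\em lattice formula} $L$ is an expression made from the symbols $U^s_i$ $(0 \leq i \leq n)$
by $+$ and $\cap$. Its {\em size} is the number of occurrences of the symbols,
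and $L(g)$ is its value at $g \in G$.

\begin{Lem}\label{lem:formula}
For a lattice formula $L$ of size $\ell$, there is a nonzero vector $\Psi_L$ of integer polynomials in $g$,
of degree at most $n\ell$, such that $\Psi_L(g)$ is a Pl\"ucker vector of $L(g)$
whenever $g \in G$ and $\Psi_L(g) \neq 0$.
\end{Lem}
\begin{proof}
For $U^s_i$, take the wedge of the first $i$ columns of $g_s$.
Let $L = L_1+L_2$. Among the points where $\Psi_{L_1}$ and $\Psi_{L_2}$ are nonzero,
choose $g_0$ minimizing $c := \dim L_1(g_0) \cap L_2(g_0)$.
Take $c$ coordinate functionals that are independent on this intersection,
and let $\iota$ be the contraction with them.
Then $\Psi_L := \Psi_{L_1} \wedge \iota \Psi_{L_2}$ is nonzero at $g_0$.
Wherever it is nonzero, it represents a subspace of $L(g)$ of dimension
$\dim L_1(g) + \dim L_2(g) - c \geq \dim L(g)$, and hence represents $L(g)$.
The case of $\cap$ follows by passing to annihilators,
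which only permutes Pl\"ucker coordinates and changes signs.
\end{proof}

An adapted flag is computed from outside to inside by lattice formulas;
the steps are simple cases of the reductions in \cite{BCDLT}.
Start with $E_0 = U^1_0$ and $E_n = U^1_n$.
For $m = n,n-1,\ldots,2$, write $K_m = \{a+1,\ldots,b\}$, where $E_a$ and $E_b$ are already known.
Let $s := s(m)$, and let $j := a+1$ for even $m$ and $j := b-1$ for odd $m$.
By (S1), there is $i$ with $I^s_i \cap K_m = \{a+1,\ldots,j\}$.
The jump set of $U^s_i \cap E_b$ lies in $[j]$ and contains $a+1,\ldots,j$. Therefore
\begin{equation}\label{eqn:recursion}
E_j = (U^s_i \cap E_b) + E_a .
\end{equation}
In particular, an adapted flag is unique.
From here, $E_j$ denotes the lattice formula defined by (\ref{eqn:recursion}).
Its size is less than $2^n$, and the subspaces $E_j(g)$ are nested for every $g \in G$.

\begin{Ex}
For $n=4$, we have $\omega^1 = (162,-9,-7,27)$, $\omega^2 = (-81,19,3,27)$,
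and $\omega^3 = (-81,-9,3,-54)$. The recursion reads
$E_1 = U^1_1$, $E_3 = U^3_2 + E_1$, and $E_2 = (U^2_2 \cap E_3) + E_1$.
The line $U^1_1$ enters twice, and $E_2$ is quadratic in the first column of $g_1$.
\end{Ex}

\begin{Lem}\label{lem:generic}
There is a nonzero polynomial of degree at most $16n^32^n$ such that
every triple of matrices at which it does not vanish belongs to $G$ and is good.
The spiral spectra are infeasible.
\end{Lem}
\begin{proof}
Conditions (\ref{eqn:adapted}) and (\ref{eqn:good}) prescribe the dimensions of
$3n^2+n-1$ lattice formulas $L$, each of size at most $2^{n+2}$.
The dimension of $L(g)$ is constant on the Zariski open set $\Psi_L \neq 0$.
By Lemma~\ref{lem:local} this set contains a good point, so the constant is the prescribed one.
Take the product of $\det g_1 \det g_2 \det g_3$ and one nonzero coordinate of each $\Psi_L$.
Infeasibility follows from Lemma~\ref{lem:unique} and Theorem~\ref{thm:Klyachko}~(c).
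\end{proof}

Divide $\Psi_{E_d}$ by the greatest common divisor of its coordinates,
and denote the result by $\Phi = (\Phi_J)$, where $J$ ranges over the $d$-element subsets of $[n]$.
Its degree is at most $n2^n$, and its zero set contains no hypersurface.
We have to show that the division does not remove too much.
Instead of following the recursion, we evaluate $\Phi$ at the single point $w$.

\begin{Prop}\label{prop:degree}
\begin{itemize}
\item[(1)] The degree $D$ of $\Phi$ in the $(1,1)$-entry of $g_{s(n)}$ is at least $\psi^{n-1}-1$.
\item[(2)] Any two coordinates of $\Phi$ are coprime.
\end{itemize}
\end{Prop}
\begin{proof}
For $h \in GL(n,\CC)$ and $b \in B^3$, write $hgb := (hg_sb_s)_s$. Then $E_d(hgb) = hE_d(g)$.
So $\Phi(hgb)$ and $(\wedge^d h) \Phi(g)$ represent the same rational map of $g$,
and neither has a common factor. They differ by a constant,
which is a character of $GL(n,\CC) \times B^3$. Thus, for some integers $c$ and $\sigma^s_i$,
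\begin{equation}\label{eqn:covariant}
\Phi(hgb) = (\det h)^c \prod_{s,i} (b_s)_{ii}^{\sigma^s_i} \cdot (\wedge^d h) \Phi(g).
\end{equation}
Here $\sigma^s_i \geq 0$ is the degree of $\Phi$ in the $i$-th column of $g_s$.
Moreover $\sigma^s$ is arranged.
Indeed, regard $\Phi$ as a function $F(x,y)$ of columns $i$ and $i+1$ of $g_s$.
By (\ref{eqn:covariant}),
$F(x+\epsilon y,x) = (-\epsilon)^{\sigma^s_{i+1}}F(x+\epsilon y,y)$,
and the left side has degree at most $\sigma^s_i$ in $\epsilon$.

(1). We first show $\Phi_{[d]}(w) \neq 0$.
By Lemma~\ref{lem:local} and (\ref{eqn:recursion}), the subspace $E_d(g)$ is holomorphic near $w$,
and $E_d(w)$ is spanned by $e_1,\ldots,e_d$.
Hence, near $w$, each $\Phi_J$ is a holomorphic multiple of $\Phi_{[d]}$.
If $\Phi_{[d]}(w)=0$, then $\Phi$ would vanish on a hypersurface, which is impossible.

Let $x^s_m := \sigma^s_i$, where $i$ is the position of $k_m$ in $\prec_s$.
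For diagonal $h$ we have $hw_s = w_s(w_s^{-1}hw_s)$, where the last factor is diagonal.
Computing $\Phi_{[d]}(hw)$ by (\ref{eqn:covariant}) in these two ways, we obtain
\begin{equation}\label{eqn:weights}
x^1_m+x^2_m+x^3_m = \left\{
\begin{array}{ll}
c+1 & \mbox{if $m$ is even},\\
c & \mbox{if $m$ is odd}.
\end{array}\right.
\end{equation}
Let $\overline{x}^s_m$ and $\underline{x}^s_m$ be the maximum and minimum of $x^s_1,\ldots,x^s_m$. Put
\[
R^s_m := \overline{x}^s_m - \underline{x}^s_m, \quad
\alpha_m := c+1-\sum_s \underline{x}^s_m, \quad
\beta_m := \sum_s \overline{x}^s_m - c .
\]
These are nondecreasing in $m$, and $\alpha_m+\beta_m = R^1_m+R^2_m+R^3_m+1$.
Let $r_m := R^{s(m)}_m$ and $r_0 = r_{-1} := 0$.

Suppose that $m$ is even. Since $\sigma^s$ is arranged, (S1) gives
$x^s_m = \overline{x}^s_m$ for $s=s(m)$, and $x^s_m = \underline{x}^s_m$ for the other $s$.
By (\ref{eqn:weights}), we have $r_m = \alpha_m$.
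In the same way, $r_m=\beta_m$ for odd $m$.
The two indices other than $s(m)$ are $s(m-1)$ and $s(m-2)$. Thus, for even $m<n$,
\[
r_{m+1} = \beta_{m+1} \geq \beta_m = R_m^{s(m-1)} + R_m^{s(m-2)} + 1 \geq r_{m-1}+r_{m-2}+1 .
\]
For odd $m$, the same holds with $\alpha$ in place of $\beta$.
By induction and $\psi^3=\psi+1$, we have $r_m+1 \geq \psi^{m-1}$.
In particular, $\sigma^{s(n)}_1 \geq r_n \geq \psi^{n-1}-1$.

Now $\Phi$ is homogeneous of degree $\sigma^{s(n)}_1$ in the first column of $g_{s(n)}$.
By (\ref{eqn:covariant}), it does not vanish identically when this column is set to $e_1$.
Hence $D = \sigma^{s(n)}_1$.

(2). By (\ref{eqn:covariant}) for permutation matrices $h$, no $\Phi_J$ is zero.
Let $Q_J \subseteq GL(n,\CC)$ be the stabilizer of the span of $e_k$ $(k \notin J)$.
It multiplies $\Phi_J$ by scalars. Being connected, it preserves
each irreducible component of $\{\Phi_J=0\}$.
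For $J \neq J'$, the groups $Q_J$ and $Q_{J'}$ are distinct maximal parabolic subgroups,
and generate $GL(n,\CC)$.
So a common component of $\{\Phi_J=0\}$ and $\{\Phi_{J'}=0\}$ is $GL(n,\CC)$-invariant.
By (\ref{eqn:covariant}), all coordinates of $\Phi$ would vanish on it. This is impossible.
\end{proof}

\subsection{Random flags}
Combining the above, we obtain the lower bound.

\begin{Thm}\label{thm:random}
Let $n \geq 7$ and $N \geq 2^{24n}$.
Draw the entries of $g_1,g_2,g_3$ independently and uniformly from $[N]$.
With probability at least $1-2^{-n}$, the matrices are invertible,
the spiral spectra have exactly one violating subspace $X$, and $X$ is rational with
\[
\log H(X) \geq \frac{1}{8}\, \psi^n \log N .
\]
\end{Thm}
\begin{proof}
A nonzero polynomial of degree $e$ vanishes at the random point
with probability at most $e/N$~\cite{Schwartz}.
By Lemma~\ref{lem:generic}, $g$ is good except with probability at most $16n^32^n/N$.
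In that case $X = E_d(g)$ is rational, and is the only violating subspace (Lemma~\ref{lem:unique}).
Also $\Psi_{E_d}(g) \neq 0$ except with probability at most $n2^n/N$,
and then $\Phi(g)$ is a Pl\"ucker vector of $X$.

Let $t$ be the $(1,1)$-entry of $g_{s(n)}$.
Let $P$ be a coordinate of $\Phi$ of degree $D$ in $t$, and let $Q$ be another coordinate.
By Proposition~\ref{prop:degree}~(2) and Gauss's lemma,
their Sylvester determinant in $t$ is a nonzero polynomial in the remaining entries.
Since $D \leq n2^n$, it has degree at most $2n^24^n$.
Fix values of the remaining entries at which it does not vanish.
By Lemma~\ref{lem:values}, we have $H(t) \geq N^{D/4}$
except with probability at most $8DN^{-1/8}$.

The total probability of the exceptions is at most
\[
(16n^32^n + n2^n + 2n^24^n)\,2^{-24n} + 8n\,2^{-2n} < 2^{-n}.
\]
Outside them, $H(X) \geq H(t) \geq N^{D/4}$, where $D \geq \psi^{n-1}-1 \geq \psi^n/2$ by $n \geq 7$.
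\end{proof}

On this event, by Lemma~\ref{lem:contains}, the third component of every certificate
(\ref{eqn:certificate}) for $\pi(g^{\dagger})v$ and the normalized spiral spectra contains $g_3^{-1}X$.
Its height is at least $H(X)/(nN)^n$, and $g^{\dagger}$ has the same distribution as $g$.
For $N = 2^{24n}$, the input has $O(n^3)$ bits,
while every certificate written by rational bases has $\Omega(n\psi^n)$ bits.

\begin{Rem}
\begin{itemize}
\item[(1)] The Harder-Narasimhan filtration in Theorem~\ref{thm:random} is $\{0\} \subset X \subset \CC^n$.
Thus the exponential dependence on $n$ in Proposition~\ref{prop:upper} cannot be removed.
\item[(2)] Let $B_{s,i}$ be the quotient map by $U^s_i$. Then $\theta(Y) \leq 0$ is the Brascamp-Lieb condition
$\dim Y \leq \sum_{s}\sum_{i<n} c_{s,i} \dim B_{s,i}Y$ with
$c_{s,i} := (\lambda^s_i-\lambda^s_{i+1})/(\lambda^1_1+\lambda^2_1+\lambda^3_1)$.
So violating subspaces of polynomial bit-length need not exist for Brascamp-Lieb data
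of unbounded rank. This says nothing about the rank-two case studied in \cite{FSG}.
\item[(3)] By Lemma~\ref{lem:formula} and Proposition~\ref{prop:degree},
every lattice formula that gives $X$ for generic flags has exponential size.
However, (\ref{eqn:recursion}) computes $X$ in $O(n)$ lattice operations if intermediate results are reused.
Theorem~\ref{thm:random} does not exclude algorithms that keep subspaces in such a compressed form.
\end{itemize}
\end{Rem}

\subsection{Osculating flags}
We finally show that another choice of generic flags gives short certificates.
Identify $\CC^n$ with the space of polynomials in $t$ of degree less than $n$, by the monomial basis.
Let $(z_1,z_2,z_3) := (-1,0,1)$, and let the $i$-th column of $g_s$ be $(t-z_s)^{n-i}$.
The entries are integers of absolute value at most $2^n$.
We call $[g_1],[g_2],[g_3]$ the {\em osculating flags}.

The {\em Wronskian} of a $d$-dimensional subspace with basis $y_1,\ldots,y_d$ is
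${\rm Wr}(y_1,\ldots,y_d) := \det (y_i^{(j-1)})$.
It is a nonzero polynomial of degree at most $d(n-d)$.
If the orders of vanishing of the members of the subspace at $z$ are $o_1<\cdots<o_d$,
then the Wronskian vanishes at $z$ to order $\sum_j (o_j-j+1)$.

\begin{Lem}\label{lem:Wronskian}
Let $X$ be a rational subspace of dimension $d$, where $0<d<n$.
If its Wronskian has no zeros other than $-1,0,1$, then $H(X) \leq n^{8n^2}$.
\end{Lem}
The $p$-adic half of the proof is a simple form of the estimate of Dwork and Robba~\cite{DR}.
See Karp and Purbhoo~\cite{KP} for exact formulas relating Pl\"ucker coordinates to the zeros of the Wronskian.
\begin{proof}
Let $y = (y_1,\ldots,y_d)$ be a basis of the lattice $X \cap \ZZ^n$.
Let $W_j := {\rm Wr}(y_1,\ldots,y_j)$, $W_0 := 1$, and $a_j := W_j'/W_j - W_{j-1}'/W_{j-1}$.
By assumption, $W_d = \gamma \prod_s (t-z_s)^{c_s}$ for an integer $\gamma$.
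The operator $L_j: x \mapsto {\rm Wr}(y_1,\ldots,y_j,x)/W_j$ is the unique monic differential operator of order $j$
that kills $y_1,\ldots,y_j$.
From $L_{j-1}y_j = W_j/W_{j-1}$, we have $L_j = (d/dt - a_j)L_{j-1}$.
Thus the matrix $Z := (L_{j-1}y_i)_{j,i}$ has first row $y$, is triangular with $\det Z = W_d$, and satisfies
\begin{equation}\label{eqn:ODE}
Z' = AZ,
\end{equation}
where $A$ has $a_1,\ldots,a_d$ on the diagonal, $1$ just above it, and $0$ elsewhere.

We first bound $\gamma$. For a prime $p$, let $|\cdot|_p$ be the Gauss norm on $\QQ(t)$.
It satisfies $|x'|_p \leq |x|_p$, and so $|a_j|_p \leq 1$.
By (\ref{eqn:ODE}), $y^{(k)} = \eta_k Z$ for the row vectors
$\eta_0 := (1,0,\ldots,0)$ and $\eta_{k+1} := \eta_k' + \eta_k A$, whose entries have norm at most $1$.
Hence $|\det (y^{(k)})_{k \in J}|_p \leq |W_d|_p = |\gamma|_p$ for every
$d$-element set $J \subseteq \{0,\ldots,n-1\}$.
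So $\gamma$ divides the value of this determinant at $t=0$,
which is $\prod_{k \in J} k!$ times a coordinate of $y_1 \wedge \cdots \wedge y_d$.
These coordinates are coprime. Therefore $\gamma$ divides $((n-1)!)^d$, and $|\gamma| \leq n^{n^2}$.

The polynomials $W_1,\ldots,W_d$ have at most $\sum_j j(n-j) \leq n^3/6$ zeros in total.
So there is $t_0 \in \{0,4,8,\ldots\}$ with $t_0 \leq n^3$ at distance at least $2$ from all of them.
On the disc $|t-t_0| \leq n^{-2}$, we have $|a_j| \leq \deg W_j + \deg W_{j-1} \leq n^2/2$,
and the operator norm of $A$ is at most $n^2$.
By (\ref{eqn:ODE}) and Gronwall's inequality, $\|Z(t)Z(t_0)^{-1}\| \leq e$ there.
Thus the members of the basis $\tilde y := yZ(t_0)^{-1}$ of $X$ are bounded by $e$ on the disc.
By Cauchy's estimate, their coefficient vectors have norm at most
$e \sum_{k<n} n^{2k}(1+t_0)^k \leq n^{6n}$. Hence
\[
H(X) = |W_d(t_0)|\, \|\tilde y_1 \wedge \cdots \wedge \tilde y_d\|
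\leq n^{n^2} (n^3+1)^{n^2/4} n^{6n^2} \leq n^{8n^2}. \qedhere
\]
\end{proof}

\begin{Thm}\label{thm:osculating}
For the osculating flags and arbitrary real spectra, the following conditions are equivalent:
\begin{itemize}
\item[(a)] The spectra are infeasible.
\item[(b)] There is a violating subspace.
\item[(c)] There is a rational violating subspace $X$ with $\log H(X) \leq 8n^2 \log n$.
\end{itemize}
\end{Thm}
The equivalence of (a) and (b) says that these flags are generic in the sense required
for (\ref{eqn:certificate}). It comes from the Wronskian count of Eisenbud and Harris~\cite{EH}.
What we add is (c).
\begin{proof}
(a) $\Rightarrow$ (b) follows from Theorem~\ref{thm:Klyachko}, and (c) $\Rightarrow$ (b) is trivial.
Assume (b). The function $\theta$ takes finitely many values, and $-\theta$ is submodular.
So $\theta$ has a smallest maximizer $X$. Let $d := \dim X$, where $0<d<n$.
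Then $X$ is the only maximizer of dimension $d$.
It is fixed by all automorphisms of $\CC$, and hence is rational.

Let $\Omega_s$ be the Schubert variety of $d$-dimensional subspaces $Y$ with
$\dim U^s_i \cap Y \geq \dim U^s_i \cap X$ for all $i$.
Its codimension is $c_s := \sum_j (o_j-j+1)$, where $o_j$ are the orders of vanishing of $X$ at $z_s$.
By (\ref{eqn:theta}), every member of $\Omega_1 \cap \Omega_2 \cap \Omega_3$ maximizes $\theta$.
So the intersection is the single point $X$, which forces $c_1+c_2+c_3 \geq d(n-d)$.
The Wronskian of $X$ has degree at most $d(n-d)$ and vanishes to order $c_s$ at $z_s$.
Thus $c_1+c_2+c_3 = d(n-d)$, and it has no other zeros. Lemma~\ref{lem:Wronskian} gives (c).

Moreover, the intersection is nonempty and has the expected dimension.
Hence the product of the three Schubert classes is nonzero,
and any translates of $\Omega_1,\Omega_2,\Omega_3$ meet.
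Therefore every triple of flags has a violating subspace.
By Theorem~\ref{thm:Klyachko}, we have (a).
\end{proof}

Several questions remain.
The best base of the exponential in Theorem~\ref{thm:random} lies between $\psi$ and $2$,
and our proof does not cover a sampling range $N$ that is polynomial in $n$.
Theorem~\ref{thm:osculating} bounds the final certificate, but not the flags visited by a descent method.
It is also specific to Horn's problem.
It would be valuable to know which other representations have explicit generic flags with short certificates.

\end{document}
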